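# The Sample Complexity of Joint Network and Graphon Inference from Stationary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several unobserved networks of different sizes are drawn from one unknown graphon, and each is seen only through stationary signals produced by its own unknown low-pass filter. We determine how much data this problem requires. Suppose that the $k$-th network has $N_k$ nodes and supplies $r_k\ge2$ signals. As the networks grow, Lipschitz graphons bounded away from $0$ and $1$ can be estimated uniformly consistently if and only if
$$\sum_k\Big(\frac{r_k^2}{N_k^3}+\frac{r_k^3}{N_k^4}\Big)\to\infty .$$
The same condition is necessary and sufficient for estimating every network as accurately as an oracle that knows the graphon and the filters. The threshold has no logarithmic gap and is attained in polynomial time. For one network it lies at $N^{4/3}$ signals, far below the $N^2$ needed to resolve individual edges, and it holds without smoothness or knowledge of the latent points. With sufficiently many networks, two signals from each suffice.

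## I. Introduction

In neuroscience, climate science and the social sciences, activity at the nodes of a network is often measurable while its connections are not. Network topology inference seeks the connections from the activity. A standard model takes the observations to be stationary graph signals, that is, white noise passed through an unknown filter on the graph [2].

Data often come from several related networks. Most joint inference methods exploit this by comparing the networks edge by edge, which requires a common node set. Navarro and Segarra [1] removed that requirement by assuming that the networks are drawn from a common graphon, which they estimate together with the networks. They analyzed the convergence of their algorithm and showed its statistical benefit experimentally. This leaves open *when the shared graphon can be learned at all, and how much it then helps in recovering the networks*.

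The obstacle is the unknown filter. For large graphs, the signal covariance approaches $\varphi(W)$, where $W$ is the graphon operator and $\varphi$ is the power spectrum of the filter. This limit reveals the eigenfunctions of $W$ but not its eigenvalues. It does not even reveal the edge density, since rescaling $W$ can be offset by rescaling the argument of $\varphi$. We show that the missing information lies in small fluctuations of the covariance that arise because edges are binary, and we find the cost of measuring them.

We make four contributions.

1. We give a *necessary and sufficient condition* for learning the graphon, for any number of networks with unequal sizes, sample sizes and filters.
2. We compute the smallest edge error available to an oracle that knows the graphon, and show that the same condition decides whether this error can be attained from data.
3. We construct closed-form estimators that reach the threshold.
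4. For a single network, we reach the threshold without latent points and without smoothness.

Section II gives background, and Section III states the problem. Section IV presents the threshold, and Section V develops the estimators. Section VI treats unknown latent points, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For functions and kernels, $\|\cdot\|_2$ is the $L^2$ norm, which for a kernel is the Hilbert–Schmidt norm of its operator. The standard basis vectors are $\mathbf e_i$. For a pair $e=\{i,j\}$ of distinct nodes, $M_e=M_{ij}$ and $J_e=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$.

We fix $\epsilon\in(0,1/4]$ and $B\ge100$. Constants in $\lesssim$ and $O(\cdot)$ depend only on these unless stated otherwise. The symbols $O_F$ and $o_F$ refer to the Frobenius norm.

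### B. Graph Signal Processing

A simple undirected graph on $N$ nodes has adjacency matrix $S$ and normalized shift $A=S/N$. This normalization makes filters comparable across graph sizes [10]. A stationary signal is $x=h(A)w$, with $w$ standard Gaussian. Its covariance is $C=\varphi(A)$, where $\varphi=h^2$. We use the nonparametric low-pass class
$$\Phi=\{\varphi\in\mathcal C^2[-1,1]:\ B^{-1}\le\varphi\le B,\ \ B^{-1}\le\varphi'\le B,\ \ |\varphi''|\le B\}.$$
For $0<t<1$ and suitable $B$, it contains the diffusion $e^{2tx}$, the first-order filter $(1+tx)^2$ and the Gaussian Markov field $(1-tx)^{-1}$.

### C. Graphons

A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$, which we identify with its integral operator [11]. To sample a graph, draw independent uniform latent points $\zeta_1,\dots,\zeta_N$, form the probability matrix $T_{ij}=W(\zeta_i,\zeta_j)$, and draw $S_e\sim\mathrm{Bernoulli}(T_e)$ independently over pairs.

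Let $\mathfrak W$ be the class of graphons that take values in $[\epsilon,1-\epsilon]$ and are $B$-Lipschitz in each argument.

### D. Related Work

**Network inference from stationary signals.** Recovery guarantees are known for one graph [2], [4] and for several graphs on a common node set [3]. Graphon priors were used in [5] and [1]. These works do not determine the sample size needed to learn an unknown graphon.

**Graphon estimation and blind identification.** Minimax rates are known when edges are observed [12]. When they are hidden, Schaub, Segarra and Tsitsiklis [6] estimate block model parameters under *known* dynamics. Roddenberry et al. [7] recover a planted partition from filtered signals on many graphs, but not the edge probabilities.

Closest to our work are Delattre and Fournier [8] and Chevallier, Löcherbach and Ost [9]. They estimate the density of one hidden Erdős–Rényi graph with unknown coupling strength, from Hawkes processes and binary chains, respectively. The idea of separating density from coupling through degree fluctuations comes from these works, and our statistic $U_3$ adapts it. Here both the graphon and the filters are nonparametric, and we prove a matching lower bound. Moreover, for one graph the degree statistic uses $N^{3/2}$ signals, and a different statistic is needed to reach $N^{4/3}$.

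**Techniques.** We use U-statistics for covariance functionals [13], differences of neighboring observations [14], spectral regularity partitions [15] and lower bounds by moment matching [16].

## III. Problem Statement

There are $K$ graphs. The $k$-th has $N_k$ nodes and adjacency matrix $S^{(k)}$, and we observe $r_k\ge2$ signals on it.

**Problem 1.** *Estimate $W$ and $S^{(1)},\dots,S^{(K)}$ from the signals, assuming that*

- *(AS1) the graphs are sampled independently from one unknown $W\in\mathfrak W$;*
- *(AS2) their latent points are known;*
- *(AS3) given the graphs and latent points, the signals are independent, and those on graph $k$ have law $\mathcal N(0,\varphi_k(S^{(k)}/N_k))$ for an unknown $\varphi_k\in\Phi$.*

Assumptions (AS1) and (AS2) follow [1], where smoothness and separation from $0$ and $1$ are also used. Assumption (AS3) is a quantitative form of stationarity.

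All limits are taken along an arbitrary sequence of designs $(K,(N_k,r_k)_{k\le K})$ with $\min_kN_k\to\infty$. The number $K$ may stay bounded or grow at any rate. We write $\sup$ for the supremum over $W\in\mathfrak W$ and $\varphi_1,\dots,\varphi_K\in\Phi$. The risk $R_k$ of an estimator $\hat S^{(k)}$ is the expected fraction of pairs $e$ with $\hat S^{(k)}_e\ne S^{(k)}_e$.

## IV. Limits of Graphon-aided Joint Network Estimation

### A. Graph Estimation with a Known Graphon

Let $\mathrm n$ be the standard normal density, and define
$$\mathrm{err}(w,s)=\int\min\{(1-w)\mathrm n(y),\,w\,\mathrm n(y-s)\}\,dy .$$
This is the Bayes error for a $\mathrm{Bernoulli}(w)$ bit sent with amplitude $s$ through unit Gaussian noise. Put
$$s_k=\frac{\sqrt{r_k}\,\varphi_k'(0)}{N_k\,\varphi_k(0)},\qquad R_k^*=\iint\mathrm{err}(W(x,y),s_k)\,dx\,dy .$$

**Proposition 1.** *Among estimators of $S^{(k)}$ that are also given $W$, the filters and all other graphs, the least risk is $R_k^*+o(1)$, uniformly over the model and over $k$.*

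**Proof of Proposition 1.** See Appendix C.

### B. Graphs and Graphon Estimation

Define
$$\mathcal I=\sum_{k=1}^K\Big(\frac{r_k^2}{N_k^3}+\frac{r_k^3}{N_k^4}\Big).$$
Our main result is the following.

**Theorem 1.** *For Problem 1, the following are equivalent.*

*(i) $\mathcal I\to\infty$.*

*(ii) There are estimators with $\sup\mathbb E\|\hat W-W\|_2\to0$.*

*(iii) There are estimators with $\sup\max_k(R_k-R_k^*)\to0$.*

*Under (i), both (ii) and (iii) are achieved in polynomial time. If (i) fails, then (ii) and (iii) fail even for two constant graphons and filters for which $1/\varphi_k$ is a polynomial of degree at most five.*

**Proof of Theorem 1.** See Appendix E.

Necessity rests on the next bound, in which $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Proposition 2.** *There are absolute constants $\delta_0,c_0,N_0>0$ with the following property. For $|p-\frac12|\le\delta_0$ and $N\ge N_0$, there is $\varphi_{p,N}\in\Phi$ whose reciprocal is a polynomial of degree at most five. Let $P_p$ be the law of $r$ signals with this spectrum on one hidden Erdős–Rényi graph of density $p$. Then for $1\le r\le c_0N^{3/2}$,*
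$$d_H^2(P_p,P_{p'})\lesssim\frac{r^2}{N^3}+|p-p'|^2\frac{r^3}{N^4}.$$

**Proof of Proposition 2.** See Appendix D.

### C. Examples

For $K$ graphs of size $N$ with $r$ signals each, condition (i) reads
$$r\gg\min\{N^{4/3}K^{-1/3},\ N^{3/2}K^{-1/2}\}.$$
Thus sharing a graphon divides the required number of signals by $K^{1/3}$ while $K\le N$. Beyond that point the requirement falls as $K^{-1/2}$, and two signals per graph suffice once $K\gg N^3$.

The theorem also separates the benefit of the prior from the benefit of pooling. When $r\asymp N^2$, the prior lowers the edge error from $\mathrm{err}(\frac12,s_k)$, the error of an equal-prior test, to $R_k^*$. In that regime each graph can learn the prior alone. Pooling is indispensable when $r=O(N^{4/3})$. There the oracle risk is $\iint\min(W,1-W)+o(1)$, and no separate estimator attains it uniformly.

### D. Assumptions

Some restriction on the filters is necessary, since a constant $\varphi$ produces white signals on every graph. The class $\Phi$ imposes no parametric form and no relation between different filters. We assume no rank or eigenvalue gap condition on $W$. The threshold is a minimax statement, so particular graphons may be easier to learn.

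## V. Algorithm Development

For graphon estimation, keep at most $N_k^2$ signals from graph $k$, and redefine $r_k$ and $\mathcal I$ accordingly. This preserves $\mathcal I\to\infty$.

Divide $[0,1]$ into $m$ equal intervals. The latent points then divide each node set into $m$ *cells*. A *block* is the set of node pairs joining two given cells, which may coincide. A *step function* is constant on each interval.

Let $\mathcal I_2=\sum_kr_k^2/N_k^3$. If $\mathcal I_2\ge\mathcal I^{1/2}$, we apply Section V-A to all graphs. Otherwise we apply Section V-B to the graphs with $r_k>\mathcal I^{1/4}N_k$. In that case the retained graphs satisfy
$$\sum r_k^3/N_k^4\ge\mathcal I-\mathcal I^{1/2}-\mathcal I^{3/4}.\tag{1}$$

### A. Few Signals per Graph

Within each cell, sort the nodes by latent point and match them in consecutive disjoint pairs $\{i,i'\}$, leaving at most one node unmatched. Let $\Delta$ have one row $(\mathbf e_i-\mathbf e_{i'})^\top$ for each matched pair. For a function $f$, write $[f]=(f(\zeta_i)/\sqrt N)_{i\le N}$. For a step function $f$ and a signal $x$, define
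$$\begin{aligned}
Z_1(x)&=([f]^\top x)^2-\|f\|_2^2\,\|x\|^2/N,\\
Z_2(x)&=\big(f(\zeta_j)\,x_j\,(x_i-x_{i'})\big)_{\{i,i'\}\text{ matched},\ j\notin\{i,i'\}},\\
Z_3(x)&=\sqrt N\,([f]^\top x)\,\Delta x .
\end{aligned}$$
Let $U_0^{(k)}(f)$ be the average of $Z_1$ over the signals of graph $k$. For $l=1,2,3$, let $U_l^{(k)}(f)$ be the average of $\langle Z_l(x),Z_l(x')\rangle$ over pairs of distinct signals of that graph. Pool these as
$$U_l=\sum_kw_kU_l^{(k)},\qquad w_k=\frac{r_k^2}{N_k^3\,\mathcal I_2}.$$

The quadratic form $U_0$ defines a symmetric operator $\hat F$ on step functions. Let $(\nu_j,f_j)_{j\le m}$ be its orthonormal eigenpairs, and set
$$\hat\lambda_j=\operatorname{sign}(\nu_j)\left|\frac{U_1(f_j)U_2(f_j)}{U_3(f_j)}\right|^{1/2},\qquad\tilde W=\sum_j\hat\lambda_jf_j\otimes f_j,\qquad\hat W=\frac{\iint\tilde W}{U_2(1)+\|\tilde W\|_2^2}\,\tilde W.\tag{2}$$
Clip $\hat W$ to $[\epsilon,1-\epsilon]$, and use $\hat W=1/2$ if a denominator vanishes. The first ratio in (2) cancels the filters and recovers the eigenvalues up to a common factor. The last ratio removes that factor using the Bernoulli identity $W(1-W)+W^2=W$.

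### B. Many Signals per Graph

A $\mathrm{Bernoulli}(w)$ variable has skewness
$$\sigma(w)=\frac{1-2w}{\sqrt{w(1-w)}},\qquad\text{with Lipschitz inverse}\qquad\sigma^{-1}(t)=\frac12\Big(1-\frac t{\sqrt{t^2+4}}\Big).$$
Within a block, the covariance entries are nearly an increasing affine function of the edge indicators. Such a function preserves skewness.

For a block $\mathcal E$ and $l=1,2,3$, let $\hat\mu_l$ be the average of $\prod_{v=1}^l(Nx_{t_v,i}x_{t_v,j})$ over $\{i,j\}\in\mathcal E$ and distinct signal indices $t_1,\dots,t_l$. Compute $\hat\mu_1$ and $\hat\mu_2$ from half of the signals and clip them to $[-4B^2,4B^2]$. Compute $\hat\mu_3$ from the other half. Set
$$\hat\sigma=\frac{\hat\mu_3-3\hat\mu_1\hat\mu_2+2\hat\mu_1^3}{\max\{\hat\mu_2-\hat\mu_1^2,\ \epsilon/(4B^2)\}^{3/2}}.\tag{3}$$
If some cell size of a graph lies outside $[N/(2m),2N/m]$, use $\hat\sigma=0$ for that graph.

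On each square of the grid, average $\hat\sigma$ over the retained graphs with weights proportional to $r_k^3/N_k^4$. Apply $\sigma^{-1}$ and clip to $[\epsilon,1-\epsilon]$ to obtain $\hat W$.

### C. Estimation of the Graphs

Fix $k$, and let $\hat C$ be the sample covariance of all $r$ original signals of graph $k$. Define
$$\hat a=\Big(|U_2^{(k)}(1)|\Big/\iint\hat W(1-\hat W)\Big)^{1/2},\qquad\hat\varphi_0=\operatorname{tr}\hat C/N,$$
both clipped to $[B^{-1},B]$, and put $\hat s=\sqrt r\,\hat a/(N\hat\varphi_0)$. Let $\hat T_{ij}=\hat W(\zeta_i,\zeta_j)$, and let $\bar C_e$ be the average of $\hat C$ over the block containing $e$. Declare $e$ an edge when
$$\hat\Lambda_e:=\hat s^2\big(\hat Y_e-\tfrac12\big)+\log\frac{\hat T_e}{1-\hat T_e}>0,\qquad\hat Y_e=\frac{N(\hat C_e-\bar C_e)}{\hat a}+\hat T_e.\tag{4}$$
This rule minimizes $\frac{\hat s^2}2\sum_e(\hat Y_e-S_e)^2-\log\Pr(S\mid\hat T)$. It therefore has the penalized form proposed in [1], with a specific data term and weight.

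**Proposition 3.** *If $\mathcal I\to\infty$ and $m\to\infty$ sufficiently slowly, these estimators satisfy (ii) and (iii) of Theorem 1.*

**Proof of Proposition 3.** See Appendices B and C.

**Remark 1 (Complexity).** Every step is an average over at most three signal indices and two node indices, a sort, or an $m\times m$ eigendecomposition. The running time is thus polynomial in the size of the data.

## VI. Graphon Estimation without Latent Points

For one graph, the cells can be learned from the signals, and the threshold does not change.

**Theorem 2.** *Let $K=1$, let the latent points be unobserved, and let $W$ range over all graphons with values in $[\epsilon,1-\epsilon]$. There are estimators with*
$$\sup_{W,\ \varphi\in\Phi}\mathbb E\|\hat T-T\|/N\to0$$
*if and only if $r/N^{4/3}\to\infty$. In that case $\hat T$ can be computed in polynomial time.*

**Proof of Theorem 2.** See Appendix F.

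Since $\|\hat T-T\|/N$ dominates the normalized cut norm, $\hat T$ estimates the edge density between all pairs of node sets of linear size simultaneously.

## VII. Conclusion and Future Work

A single quantity $\mathcal I$ decides whether a shared graphon can be learned from stationary signals with unknown low-pass filters. It also decides whether the networks can be estimated at the oracle risk. Its two terms come from degree fluctuations and edge skewness, and the lower bound shows that no other statistic improves on them in the worst case.

Our results are asymptotic, and we have not evaluated the estimators numerically. Open directions include i) sparse graphons, ii) optimal rates above the threshold, and iii) the threshold for many graphs with unknown latent points.

## Appendix A: Auxiliary Results

We use the following standard facts.

**(F1)** A symmetric $N\times N$ matrix with independent, centered, bounded entries on and above the diagonal has norm $O(\sqrt N+t)$ with probability at least $1-4e^{-t^2}$ [17, Ch. 4].

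**(F2)** In independent centered variables that are standard Gaussian or bounded, a centered quadratic form with matrix $M$ has $L^n$ norm $O_n(\|M\|_F)$. Let $X$ have $r$ independent $\mathcal N(0,C)$ columns, with $\|C\|\lesssim1$. Then, in every $L^n$,
$$\|X\|\lesssim\sqrt N+\sqrt r,\quad\|XX^\top-rC\|\lesssim N+\sqrt{Nr},\quad\|X^\top X-(\operatorname{tr}C)I\|\lesssim r+\sqrt{Nr}.$$
These follow from the Hanson–Wright inequality and a net argument [17, Chs. 4, 6].

**(F3)** For such $X$, $\operatorname{Var}h(X)\lesssim\mathbb E\|\nabla h\|_F^2$. A convex $L$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $L^2$ [18, Ch. 3].

**(F4)** For a function $h$ of independent two-valued variables, let $|\partial h|$ be the Euclidean norm of its increments under single flips. Then $\|h-\mathbb Eh\|_{L^n}\lesssim\sqrt n\,\||\partial h|\|_{L^n}$ for $n\ge2$ [18, Ch. 15].

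**(F5)** For compact self-adjoint operators, $\|G(M)-G(M')\|_{HS}\le\mathrm{Lip}(G)\|M-M'\|_{HS}$. This follows by expanding both sides in the two eigenbases.

For $\varphi\in\Phi$, put $a=\varphi'(0)$, $q(x)=(\varphi(x)-\varphi(0))/x$ and $g(x)=(q(x)-a)/x$. Then $B^{-1}\le q\le B$, $q$ is $B$-Lipschitz, and $|g|\le B$.

**Lemma 1 (Covariance structure).** *For any graph, let $F=C-\varphi(0)I=Aq(A)$ and $b=NAg(A)A$. Then $NF=aS+b$ and $|b_{ij}|\le B$. For every orthogonal projector $H$,*
$$\|b-HbH\|_F\le2BN\|(I-H)A\|.$$

*Proof.* Use $\|A\mathbf e_i\|\le N^{-1/2}$, $\|A\|_F\le1$ and $b-HbH=(I-H)b+Hb(I-H)$. ∎

Let $H$ project onto the vectors that are constant on the cells of a partition. Let $\delta_{\mathcal E}$ be the standard deviation of $b_e$ over a block $\mathcal E$. Since $HbH$ is constant on blocks,
$$N^{-2}\sum_{\mathcal E}|\mathcal E|\,\delta_{\mathcal E}^2\lesssim\|(I-H)A\|^2.\tag{5}$$
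For the cells of Section V, (F1) gives $\|(I-H)A\|\le B/m+O_P(N^{-1/2})$.

**Lemma 2 (U-statistics).** *Let $Z_1,\dots,Z_r$ be i.i.d. vectors with mean $\mu$ and covariance at most $vI$. Let $\Psi$ be a symmetric $l$-linear form, with $l\le\min(3,r)$. Let $\Psi_j$ be the tensor obtained by fixing $l-j$ arguments at $\mu$. The average of $\Psi(Z_{t_1},\dots,Z_{t_l})$ over distinct indices has mean $\Psi(\mu,\dots,\mu)$ and variance $\lesssim\sum_{j=1}^l(v/r)^j\|\Psi_j\|_F^2$.*

*Proof.* Expand in the centered vectors $Z_t-\mu$. Terms belonging to different index sets are orthogonal. The part of order $j$ is $\binom lj$ times an average of $\binom rj$ terms, each with second moment at most $v^j\|\Psi_j\|_F^2$. ∎

**Lemma 3 (Block skewness).** *Fix a graph and a block $\mathcal E$ with at least $\alpha N^2$ pairs and edge density $p$. If $6\le N\le r\le N^2$, then (3) decomposes as $\hat\sigma=\tilde\sigma+\eta$, where*
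$$|\tilde\sigma|\lesssim1,\qquad\mathbb E\eta=0,\qquad\mathbb E\eta^2\lesssim N^4/(\alpha r^3).$$
*If $p\in[\epsilon/2,1-\epsilon/2]$, then also $\mathbb E|\tilde\sigma-\sigma(p)|\lesssim\delta_{\mathcal E}+N/(r\sqrt\alpha)$.*

*Proof.* Let $\mu_l$ be the block average of $(NC_e)^l$. Apply Lemma 2 to $Z=(Nx_ix_j)_{\{i,j\}\in\mathcal E}$. Here $v\lesssim N^2$ by (F2), and $\|\Psi_j\|_F^2\lesssim1/|\mathcal E|$ by Lemma 1. Hence, before clipping, $\hat\mu_l$ is unbiased with variance $\lesssim N^{2l-2}/(\alpha r^l)$. Clipping does not increase the error.

Define $\tilde\sigma$ by replacing $\hat\mu_3$ with $\mu_3$ in (3). Sample splitting gives the claims about $\eta$. By Lemma 1, the second and third central moments of $NC_e$ over the block are
$$a^2p(1-p)+O(\delta_{\mathcal E})\qquad\text{and}\qquad a^3p(1-p)(1-2p)+O(\delta_{\mathcal E}).$$
The last claim follows because $a^2p(1-p)\ge\epsilon/(4B^2)$ and (3) is Lipschitz on bounded sets. ∎

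## Appendix B: Consistency of the Graphon Estimators

We show that $\sup\mathbb E\|\hat W-W\|_2\lesssim m^{-1/2}+o(1)$ for each fixed $m$. A diagonal argument then lets $m$ grow slowly. All $o(1)$ and $o_P(1)$ terms are uniform over the model.

### 1) The estimator of Section V-B

With probability $1-o(1)$, a given graph has admissible cell sizes and all its block densities lie in $[\epsilon/2,1-\epsilon/2]$. Each block density is within $O(1/m)+o_P(1)$ of the values of $W$ on its square.

Apply Lemma 3 with $\alpha=1/(9m^2)$. By (5) and $r_k/N_k>\mathcal I^{1/4}$, the step function formed by the $\tilde\sigma$ of any retained graph has expected $L^1$ distance $O(1/m)+o(1)$ from $\sigma(W(x,y))$. The same then holds for the weighted average.

Given the graphs, the errors $\eta$ are centered and independent across $k$. Their weighted average has variance $\lesssim m^2/\sum(r_k^3/N_k^4)$, which vanishes by (1). Since $\sigma^{-1}$ is Lipschitz, $\hat W$ has expected $L^1$ error $O(1/m)+o(1)$. Boundedness gives the $L^2$ claim.

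### 2) The estimator of Section V-A

Let $a_k$ and $q_k$ correspond to $\varphi_k$. Put
$$F_k=Wq_k(W),\qquad V(y)=\int W(x,y)(1-W(x,y))\,dx,\qquad c^2=\sum_kw_ka_k^2.$$

**Lemma 4 (Limits of the statistics).** *If $\mathcal I_2\to\infty$, then uniformly over step functions with $\|f\|_2\le1$, and up to errors $o_P(1)$,*
$$U_0(f)=\sum_kw_k\langle f,F_kf\rangle,\qquad U_1(f)=\sum_kw_k\langle f,F_kf\rangle^2,$$
$$U_2(f)=c^2\int Vf^2,\qquad U_3(f)=\sum_kw_k\int V\,(q_k(W)f)^2 .$$

*Proof.* Both sides are polynomials of degree at most four in the $m$ values of $f$. By interpolation, it suffices to treat one fixed $f$. Constants in this proof may depend on $f$. For one graph, let $z_l$ be the mean of $Z_l(x)$ given the graph and its latent points.

For bounded $h$, conditioning on $\zeta_i$ in coordinate $i$ gives $\mathbb E\|A[h]-[Wh]\|^2\lesssim\|h\|_\infty^2/N$. Iteration extends the convergence to polynomials in $A$. The functions $q$ can be approximated to any fixed accuracy by polynomials of bounded degree and coefficients. Since $\mathbb E\|[h]\|^2=\|h\|_2^2$, we obtain
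$$\mathbb E\|q(A)[f]-[h]\|^2\to0\qquad\text{for }h=q(W)f.\tag{6}$$
This $h=af+Wg(W)f$ is bounded. As $\operatorname{tr}C/N=\varphi(0)+O(1/N)$, the bounded variable $z_1$ equals $\langle f,Wq(W)f\rangle+o_P(1)$.

Write $E=S-T$. The gaps between matched latent points sum to at most one, and their maximum is $o_P(1)$. Hence $\|\Delta T\|_F^2/N$ is bounded and $o_P(1)$. By (F1), $\|\Delta S\|/\sqrt N$ is bounded in every $L^n$.

Since $\Delta[f]=0$, (6) gives
$$z_3=N^{-1/2}\Delta S\,q(A)[f]=N^{-1/2}\Delta E[h]+o_P(1).$$
Next, $z_2$ lists the entries of $\Delta F\operatorname{diag}(f(\zeta_j))$, omitting $O(N)$ entries of size $O(1/N)$. Since $\|\Delta Ag(A)A\|_F\le B\|\Delta A\|$, we have
$$\|z_2\|=aN^{-1}\|\Delta E\operatorname{diag}(f(\zeta_j))\|_F+o_P(1).$$

Given the latent points, the off-diagonal entries of $E$ are centered and independent up to symmetry, with variances $T_{ij}(1-T_{ij})$. Summing these variances shows that the conditional second moments of the two leading norms are $\int Vh^2+o_P(1)$ and $a^2\int Vf^2+o_P(1)$, respectively. Both norms are convex functions of the edges, so their conditional variances vanish by (F3).

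All the variables $\|z_l\|$ have bounded moments. Therefore $z_1$, $z_1^2$, $\|z_2\|^2$ and $\|z_3\|^2$ differ from the asserted terms by $o(1)$ in $L^1$. The same holds for their weighted averages.

It remains to control the signal noise. By (F2), Lemma 2 applies with $v\lesssim1,1,N$ for $Z_1,Z_2,Z_3$, whose dimensions are at most $1,N^2,N$. The expected conditional variances of $U_0^{(k)},\dots,U_3^{(k)}$ are thus at most of orders
$$\frac1r,\qquad\frac1r,\qquad\frac1r+\frac{N^2}{r^2},\qquad\frac Nr+\frac{N^3}{r^2}.$$
Each is $O(N^3/r^2)$ because $r\le N^2$. After pooling, each is $O(1/\mathcal I_2)$. ∎

Let $\bar F=\sum_kw_kF_k$, and extend $\hat F$ by zero on the orthogonal complement of the step functions. If $P_m$ projects onto step functions, then $\|(I-P_m)\bar F\|_2\le B\|(I-P_m)W\|_2\le B^2/m$. Lemma 4 therefore gives
$$\eta:=\|\hat F-\bar F\|_2\lesssim1/m+o_P(1).$$

Let $G$ be the inverse of $x\mapsto\sum_kw_k(\varphi_k(x)-\varphi_k(0))$, extended by the constants $\pm1$ outside its domain. It is $B$-Lipschitz, preserves signs, and satisfies $G(\bar F)=W$. Put $\lambda_j=G(\nu_j)$ and $\eta_j=\|Wf_j-\lambda_jf_j\|_2$. By (F5),
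$$\Big\|W-\sum_j\lambda_jf_j\otimes f_j\Big\|_2\le B\eta,\qquad\text{and hence}\qquad\sum_j\eta_j^2\le B^2\eta^2.$$

The spectral theorem gives $\|q_k(W)f_j-q_k(\lambda_j)f_j\|_2\le B\eta_j$, and the analogous bound for $F_k$. Set $\bar q_j=(\sum_kw_kq_k(\lambda_j)^2)^{1/2}$ and $v_j=(\int Vf_j^2)^{1/2}$. Up to errors $O(\eta_j)+o_P(1)$, Lemma 4 yields
$$|U_1(f_j)|^{1/2}=|\lambda_j|\bar q_j,\qquad|U_2(f_j)|^{1/2}=cv_j,\qquad|U_3(f_j)|^{1/2}=\bar q_jv_j .$$
Moreover, $U_3(f_j)\ge\epsilon^2/B^2-o_P(1)$, because $V\ge\epsilon^2$ and $q_k\ge1/B$.

It follows that $\hat\lambda_j=c\lambda_j+O(\eta_j)+o_P(1)$. Thus $\|\tilde W-cW\|_2\lesssim\eta+o_P(1)$, with a constant independent of $m$. Within an error of the same order,
$$\iint\tilde W=c\iint W,\qquad U_2(1)+\|\tilde W\|_2^2=c^2\iint W.$$
Both right sides are bounded away from zero. After clipping, $\|\hat W-W\|_2\lesssim1/m+o_P(1)$, and boundedness gives the claim in expectation. ∎

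## Appendix C: Proofs of Propositions 1 and 3

Appendix B established (ii), so it remains to analyze the edges. To prove uniformity, take any sequence of models and indices $k$. Pass to a subsequence on which $s=s_k$ converges in $[0,\infty]$. Let $e$ be a uniformly random pair, and put
$$Y_e=S_e+N(\hat C_e-C_e)/a .$$
Let $\Lambda_e$ be the posterior log-odds of $S_e=1$ given the model, the latent points, the signals and all other edges of all graphs.

**The oracle.** Suppose that $s$ is bounded. For a fixed polynomial $P$, the bound $\|A\mathbf e_i\|\le N^{-1/2}$ gives
$$P(A\pm J_e/N)-P(A)=\pm P'(0)J_e/N+O_F(N^{-3/2}).$$
The functions $1/\varphi$ form a precompact set in $\mathcal C^1$. By polynomial approximation and (F5), flipping $e$ changes the precision matrix by
$$\Gamma=\mp\frac a{N\varphi(0)^2}\big(J_e+o_F(1)\big),$$
where the upper sign corresponds to adding the edge. The log-likelihood changes by
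$$-\frac r2\langle\Gamma,\hat C-C\rangle-\frac r4\operatorname{tr}[(C\Gamma)^2]+O(r/N^3)=\pm s^2(Y_e-S_e)-\frac{s^2}2+o_P(1).$$
Consequently,
$$\Lambda_e=s^2\big(Y_e-\tfrac12\big)+\log\frac{T_e}{1-T_e}+o_P(1).\tag{7}$$

If $s\to0$, the first term vanishes. Otherwise $r\to\infty$, and given the graph, $s(Y_e-S_e)$ is asymptotically standard normal. In both cases the posterior error $\mathbb E(1+\exp|\Lambda_e|)^{-1}$ equals $R_k^*+o(1)$.

A decision against the sign of $\Lambda_e$ adds $\tanh(|\Lambda_e|/2)$ to the posterior error. So every estimator satisfies
$$R_k=R_k^*+\mathbb E\big[\tanh(|\Lambda_e|/2)\,\mathbf 1\{\hat S_e\ne\mathbf 1\{\Lambda_e>0\}\}\big]+o(1).\tag{8}$$
This proves the lower bound in Proposition 1. If $s\to\infty$, that bound is trivial because $R_k^*\to0$.

**The rule (4).** Since $\hat W$ is a consistent step function, $W$ is Lipschitz and the cells are balanced with high probability, $\hat T_e-T_e=o_P(1)$.

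If $s\to0$, clipping gives $\hat s\asymp s$, while $\hat Y_e=O_P(1+1/s)$. Hence $\hat\Lambda_e-\Lambda_e=o_P(1)$.

Otherwise $r\gtrsim N^2$. The single-graph estimates in Lemma 4 give $\hat a-a=o_P(1)$, and clearly $\hat\varphi_0-\varphi(0)=o_P(1)$. Let $p$ and $\bar b$ be the averages of $S$ and $b$ over the block of $e$. By Lemma 1,
$$N(\hat C_e-\bar C_e)=a(Y_e-p)+(b_e-\bar b)+O_P(m/\sqrt r).$$
For slowly growing $m$, we have $p-T_e=o_P(1)$, and $b_e-\bar b=o_P(1)$ by (5). Thus $\hat Y_e-Y_e=o_P(1)$.

For bounded $s$ we therefore always have $\hat\Lambda_e-\Lambda_e=o_P(1)$. When the two decisions differ, $|\Lambda_e|\le|\hat\Lambda_e-\Lambda_e|$, so the excess term in (8) vanishes. If $s\to\infty$, then $\hat Y_e-S_e=o_P(1)$ and $\hat s\to\infty$, so $R_k\to0$. This proves Proposition 3.

The same argument with $\hat W$ replaced by $W$ needs no condition on $\mathcal I$, and it completes the proof of Proposition 1. ∎

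## Appendix D: Proof of Proposition 2

We choose filters that match the means and variances of the precision entries, to leading order, across values of $p$. A small tilt of the graph distribution then makes the edges independent given the signals. This gives an explicit signal density, whose Fisher information we bound. Notation is local to this appendix, and $\rho=r/N^{3/2}\le c_0$.

### Step 1: The filters

Let $u=\mathbf 1/\sqrt N$, $\Pi=uu^\top$ and $\kappa=\sqrt{(1-p)/p}$. Let $\Xi$ be the symmetric matrix with zero diagonal and entries $\xi_e=(S_e-p)/\sqrt{p(1-p)}$, and let $\pi$ be their law. With $D=\kappa\Xi/N$, we have $A/p+I/N=\Pi+D$. Set
$$\theta=\tfrac1{100},\quad\beta=\theta(\kappa-1),\quad\gamma_0=\beta/\kappa,\quad\nu=-(\theta+\beta)^2,\quad\gamma=\gamma_0+(\nu-\gamma_0\kappa^2)/N,$$
and define
$$1/\varphi_{p,N}(x)=1-\frac\theta\kappa\,y-\gamma\,(3y^4-2y^5),\qquad y=\frac xp+\frac1N .$$
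As $p\to\frac12$ and $N\to\infty$, $\varphi_{p,N}$ tends to $(1-x/50)^{-1}$ in $\mathcal C^2$. So it belongs to $\Phi$ for suitable $\delta_0$ and $N_0$.

Expanding into words in $\Pi$ and $D$, and using $\|D\|_F\lesssim1$, gives
$$\begin{aligned}3(\Pi+D)^4-2(\Pi+D)^5={}&\Pi+D\Pi+\Pi D+D\Pi D+D^2\Pi+\Pi D^2-\|Du\|^2\Pi\\&+O_F\big(|u^\top Du|\,\|D\|+\|D\|^3\big).\end{aligned}$$
Write $U\prec t$ if $\|U\|_{L^n}=O_n(t)$ for every $n$. By (F1), (F2) and Hoeffding's inequality,
$$\|D\|\prec N^{-1/2},\qquad u^\top Du\prec N^{-1},\qquad\|Du\|^2-\kappa^2/N\prec N^{-3/2}.$$

Define the self-adjoint map $L(Z)=\theta Z+\beta(Z\Pi+\Pi Z)$, and put
$$\Theta_0=I-\theta\Pi,\qquad\Gamma=\frac{L(\Xi)+\nu\Pi}N,\qquad\Theta_\xi=\Theta_0-\Gamma,$$
$$R=D\Pi D+(D^2-\kappa^2I/N)\Pi+\Pi(D^2-\kappa^2I/N).$$
The true precision matrix is then $\Theta_\xi-R_1$, where
$$\|R_1-\gamma_0R\|_F\prec N^{-3/2},\qquad\|R_1\|_F\lesssim\|D\|^2+1/N.\tag{9}$$

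In the *linear model*, $\xi\sim\pi$, and the signal matrix $X$ has $r$ independent columns of covariance $C_\xi=\Theta_\xi^{-1}$. Let $C_0=\Theta_0^{-1}$, which does not depend on $p$.

On the whole cube $|\xi_e|\le2$, the matrix $I-\Theta_\xi$ has norm at most $1/2$ and entries $O(1/N)$. Hence $C_\xi-I$ also has entries $O(1/N)$. Moreover,
$$C_\xi-C_0=C_0\Gamma C_0+C_0\Gamma C_\xi\Gamma C_0,\tag{10}$$
so $\|C_\xi-C_0\|\prec N^{-1/2}$ and $u^\top(C_\xi-C_0)u\prec N^{-1}$.

Put $G=XX^\top-rC_0$, $Y=L(G)/N$ and $\tau=r\theta^2/N^2$. By (F2) and $r\le N^2$,
$$G_{ij}\prec\sqrt r,\qquad u^\top Gu\prec\sqrt r,\qquad\|Gu\|\prec\sqrt{Nr},\qquad Y_{ij}\prec\sqrt r/N.\tag{11}$$

### Step 2: A tilt with a product posterior

Relative to $\mathcal N(0,C_0)^{\otimes r}$, the density of $X$ given $\xi$ in the linear model is
$$\exp\big(\tfrac12\langle\Gamma,G\rangle-\tfrac r2\mathcal D\big),\qquad\mathcal D=-\log\det(I-C_0\Gamma)-\operatorname{tr}(C_0\Gamma).$$
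Let $\omega(\xi)=\frac r2\mathcal D-\frac\tau2\sum_e\xi_e^2$. Its derivatives on the cube are
$$\frac{\partial\omega}{\partial\xi_e}=\frac rN\Big[L(C_\xi-C_0)-\frac{\theta^2\Xi}N\Big]_e,\qquad\frac{\partial^2\omega}{\partial\xi_e^2}=\frac r{2N^2}\operatorname{tr}\big[(C_\xi L(J_e))^2\big]-\tau .$$

By (10), the matrix in the first derivative is a sum of terms of bounded rank and norm $O((\|\Xi\|+1)/N)$, and a term $O_F(\|\Gamma\|\|\Gamma\|_F)$. Its Frobenius norm is therefore $O((\|\Xi\|+1)/N)$. Also $C_\xi L(J_e)=\theta J_e+O_F(N^{-1/2})$, so the second derivative is $O(rN^{-5/2})$. Taylor's formula gives
$$|\partial\omega|\lesssim\rho\,(1+\|\Xi\|/\sqrt N).$$
By (F1) and (F4), $\|\omega-\mathbb E\omega\|_{L^n}\lesssim n\rho$. For small $c_0$, summing the exponential series shows that the law $\tilde\pi\propto e^\omega\pi$ satisfies
$$\|d\tilde\pi/d\pi-1\|_{L^2(\pi)}\lesssim\rho.\tag{12}$$

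Let $Q$ be the linear model with $\pi$ replaced by $\tilde\pi$. By (12) and Cauchy–Schwarz, all bounds written with $\prec$ also hold under $Q$. Relative to $\pi\otimes\mathcal N(0,C_0)^{\otimes r}$, the density of $Q$ is proportional to
$$\exp\Big(\sum_e\big(\xi_eY_e-\tfrac\tau2\xi_e^2\big)+\frac{\nu\,u^\top Gu}{2N}\Big).$$
Define $\Lambda(y)=\log\mathbb E_\pi\exp(\xi_ey-\tau\xi_e^2/2)$. The signal marginal $Q_p$ then has density proportional to $\exp F_p$, where
$$F_p(X)=\sum_e\Lambda(Y_e)+\frac{\nu\,u^\top Gu}{2N}.\tag{13}$$
Given $X$, the $\xi_e$ are independent under $Q$, with means $M_e=\Lambda'(Y_e)$ and variances $v_e=\Lambda''(Y_e)$. Set $M_{ii}=0$.

A dot denotes differentiation in $p$. Since $\xi_e$ has mean zero and variance one for every $p$,
$$|\Lambda'(y)-y|+|\dot\Lambda'(y)|\lesssim y^2+\tau,\qquad|\Lambda''(y)-1|\lesssim|y|+\tau.\tag{14}$$
For $|y|\le1$, this is Taylor's formula in $(y,\tau)$. For $|y|>1$, it holds because $\Lambda'$ and $\Lambda''$ are bounded and $|\dot\Lambda'|\lesssim|y|$. Combining (11) and (14), and treating the diagonal of $Y$ separately, we get
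$$\|M\|_F\prec\sqrt r,\qquad\|(M-Y)u\|\prec r/N,\qquad v_e-1\prec\sqrt r/N.\tag{15}$$

### Step 3: Proof that $d_H(P_p,Q_p)\lesssim\rho$

By (F1), the event $\mathcal G=\{\|\Xi\|\le c_1\sqrt N\}$ fails with $\pi$-probability at most $4e^{-N}$, for a suitable $c_1$. Let $Q'$ draw $\xi\sim\tilde\pi$ and then draw signals using the true precision on $\mathcal G$ and $\Theta_\xi$ elsewhere. By (12), its signal marginal $Q'_p$ is within Hellinger distance $O(\rho)$ of $P_p$.

Write $dQ'/dQ=e^\eta$. Then $\eta=0$ off $\mathcal G$. On $\mathcal G$ we have $\|R_1\|_F\lesssim1/N$ and
$$\eta=\tfrac12\langle R_1,XX^\top-rC_\xi\rangle+O(r/N^2).$$
Thus $d_H^2(Q,Q')\le-\mathbb E_Q\eta\lesssim r/N^2$. This is at most $\rho^2$ when $r\ge N$.

Now let $r<N$. Then $\eta\prec\sqrt r/N$, and the Gaussian moment generating function gives $\mathbb E_Qe^{\pm4\eta}\lesssim1$. Hence $\|e^\eta-1-\eta\|_{L^2(Q)}\lesssim r/N^2$. Since $R$ has rank at most three and $\|R\|\prec1/N$, we have $r\langle R,C_\xi-C_0\rangle\prec\rho$. Together with (9) and the exponentially small probability of $\mathcal G^c$, this gives
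$$\big\|e^\eta-1-\tfrac{\gamma_0}2\langle R,G\rangle\big\|_{L^2(Q)}\lesssim\rho .$$
Now $d_H(Q_p,Q'_p)\le\|\mathbb E_Q[e^\eta\mid X]-1\|_{L^2(Q)}$. It therefore suffices to show that $\mathbb E_Q[\langle R,G\rangle\mid X]\prec\rho$. Conditional independence gives
$$\frac{N^2}{\kappa^2}\mathbb E_Q[\langle R,G\rangle\mid X]=u^\top MGMu+2u^\top GM^2u+\sum_ev_e\,u^\top J_eGJ_eu+2u^\top G\Big(\sum_ev_eJ_e^2-NI\Big)u .$$
For $r<N$, (F2), (11) and (15) give $\|G\|\prec N$, $\operatorname{tr}G\prec\sqrt{Nr}$ and $\|Mu\|\prec\sqrt{r/N}$. We bound the four terms in order.

- The first is $\prec N\cdot r/N=r$.
- The second is $\prec\sqrt{Nr}\cdot\sqrt r\cdot\sqrt{r/N}=r^{3/2}$.
- In the third, $u^\top J_eGJ_eu=(G_{ii}+G_{jj}+2G_{ij})/N$. With every $v_e$ replaced by $1$, the sum is $(1-2/N)\operatorname{tr}G+u^\top Gu\prec\sqrt{Nr}$. The replacement costs $\prec N^2(\sqrt r/N)^2=r$.
- In the fourth, $\sum_ev_eJ_e^2-NI$ is diagonal with entries $\prec\sqrt r$. So the term is $\prec r\sqrt N$.

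All four are $\prec r\sqrt N=N^2\rho$, as required.

### Step 4: A variance inequality

We claim that every smooth statistic $h(X)$ of polynomial growth satisfies
$$\operatorname{Var}_Qh\lesssim\big(\mathbb E\|\nabla_Xh\|_F^4\big)^{1/2},\tag{16}$$
where the expectation is taken in the linear model.

Let $\bar h(\xi)=\mathbb E[h\mid\xi]$ and $V(\xi)=\operatorname{Var}(h\mid\xi)$. Flipping $\xi_e$ multiplies the conditional density of $X$ by a factor $\ell_e\propto\exp(t_eY_e)$, with $|t_e|\le4$. The flip therefore changes $\bar h$ by $\operatorname{Cov}(h,\ell_e\mid\xi)$. It changes the precision by $O_F(1/N)$, so $\mathbb E[\ell_e^4\mid\xi]\le\exp(O(r/N^2))\lesssim1$.

For a function of $G$ we have $\nabla_X=2(\nabla_G)X$, where $\nabla_G$ is the gradient over symmetric matrices. So for any unit vector $(z_e)$, (F3) and Cauchy–Schwarz give
$$\operatorname{Var}\Big(\sum_ez_e\ell_e\Bigm|\xi\Big)\lesssim\frac1{N^2}\,\mathbb E\Big[\|X\|^2\sum_ez_e^2\ell_e^2\Bigm|\xi\Big]\lesssim\frac{N+r}{N^2}\lesssim1 .$$
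By duality, $|\partial\bar h|^2\lesssim V$. Using (12) and then (F4),
$$\operatorname{Var}_Qh\le\mathbb E_{\tilde\pi}\big[V+(\bar h-\mathbb E_\pi\bar h)^2\big]\lesssim\|V\|_{L^2(\pi)}+\|\bar h-\mathbb E_\pi\bar h\|_{L^4(\pi)}^2\lesssim\|V\|_{L^2(\pi)} .$$
Bounding $V$ by (F3) proves (16).

### Step 5: The Fisher information

Neither $G$ nor $\tau$ depends on $p$. We have
$$\dot Y=\dot\beta\,\frac{G\Pi+\Pi G}N,\qquad\dot\nu=-2(\theta+\beta)\dot\beta,\qquad NYu=(\theta+\beta)Gu+\beta(u^\top Gu)u .$$
Differentiating (13) therefore gives
$$\dot F_p=h_1+\dot\beta\,\big(h_2+(\theta+\beta)h_3+\beta h_4\big),$$
where
$$h_1=\sum_e\dot\Lambda(Y_e),\quad h_2=\frac{u^\top(M-Y)Gu}N,\quad h_3=\frac{\|Gu\|^2-Nu^\top Gu}{N^2},\quad h_4=\frac{(u^\top Gu)^2}{N^2}.$$
Put $t=r(\sqrt N+\sqrt r)/N^2$. We show that each $h_i$ has variance $O(t^2)$ under $Q$.

*The term $h_1$.* By (11) and (14), $\dot\Lambda'(Y_e)\prec r/N^2$. There are $O(N^2)$ pairs and $Y=L(G)/N$, so $\|\nabla_Gh_1\|_F\prec r/N^2$. Hence $\|\nabla_Xh_1\|_F\prec t$.

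*The term $h_2$.* Differentiating the explicit factor $G$ contributes at most $\|(M-Y)u\|/N\prec r/N^2$ to $\|\nabla_Gh_2\|_F$. The entries of $M-Y$ have derivatives in $Y$ equal to $v_e-1$ off the diagonal and $-1$ on it. Their contribution is
$$\lesssim N^{-2}\,\|u\|_\infty\|Gu\|\Big(1+\sum_e(v_e-1)^2\Big)^{1/2}\prec r/N^2 .$$
Hence $\|\nabla_Xh_2\|_F\prec t$.

*The term $h_3$.* Let $z=X^\top u$, so that $\|z\|\prec\sqrt r$ and $Gu=Xz-ru/(1-\theta)$. Then
$$N^2\nabla_Xh_3=2\,Gu\,z^\top+2\,uz^\top\Big(X^\top X-NI-\frac r{1-\theta}I\Big).$$
Since $\operatorname{tr}C_\xi=N+O(1)$, (F2) and (11) give $\|\nabla_Xh_3\|_F\prec t$. The constant $\nu$ was chosen to produce the centering term $-NI$ here.

*The term $h_4$.* Directly from (11), $h_4\prec r/N^2\le t$.

By (16), the Fisher information $\operatorname{Var}_Q\dot F_p$ of the family $Q_p$ is $O(t^2)$. Gaussian tails justify differentiation under the integral. Integrating the derivative of the square root of the density gives
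$$d_H(Q_p,Q_{p'})\le\frac12\Big|\int_p^{p'}(\operatorname{Var}_{Q_s}\dot F_s)^{1/2}ds\Big|\lesssim|p-p'|\,t .$$
Finally, $t^2\le2(r^2/N^3+r^3/N^4)$. Step 3 and the triangle inequality complete the proof. ∎

## Appendix E: Proof of Theorem 1

Proposition 3 and Remark 1 show that (i) implies (ii) and (iii) in polynomial time.

Suppose that (i) fails, and pass to a subsequence on which $\mathcal I\le M$. Then $r_k\le M^{1/3}N_k^{4/3}$, so $\max_kr_k^2/N_k^3\to0$. Consider the constant graphons $p_\pm=\frac12\pm\delta$ with filters $\varphi_{p_\pm,N_k}$. Under both models, the latent points have the same law and are independent of the signals.

Let $d_k$ be the Hellinger distance between the two laws of the signals on graph $k$. For a small fixed $\delta>0$ depending on $M$, Proposition 2 gives $\max_kd_k^2\le1$ eventually, and $\sum_kd_k^2\lesssim M$. The Hellinger affinity of the two experiments is thus
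$$\prod_k(1-d_k^2/2)\ge e^{-O(M)}.$$
The two error probabilities of any test sum to at least half the squared affinity. Hence no test distinguishes the models consistently.

An estimator satisfying (ii) would give such a test, by comparing $\iint\hat W$ with $1/2$.

For (iii), note that $s_1\to0$. By (7) and (8), under each of the two models,
$$R_1-R_1^*=2\delta\,\Pr\big(\hat S^{(1)}_e\ne\mathbf 1\{p_\pm>\tfrac12\}\big)+o(1).$$
If (iii) held, the density of $\hat S^{(1)}$ would tend to $1$ under $p_+$ and to $0$ under $p_-$. This would again give a consistent test. ∎

## Appendix F: Proof of Theorem 2

For necessity, use the two models of Appendix E with $K=1$. Their probability matrices are at operator distance $2\delta N$, so a consistent estimator would distinguish them.

For sufficiency, we may assume $r\le N^2$. Fix a small $\delta>0$. From half of the signals, form $\hat F=\hat C-(\operatorname{tr}\hat C/N)I$. Since $r/N\to\infty$, (F2) gives $\|\hat F-F\|=o_P(1)$. As $\|F\|_F\le B$, with probability $1-o(1)$ at most $d=4B^2/\delta^2$ eigenvalues of $\hat F$ exceed $\delta$ in modulus. If there are more, output the constant $1/2$.

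Let $v$ be a unit eigenvector for one of these eigenvalues $\lambda$. Then $\|v-Fv/\lambda\|=o_P(1)$ and $\|Fv\|_\infty\le B/\sqrt N$. Round each entry of $\sqrt Nv$ to the nearest point of $\delta^2\mathbb Z\cap[-B/\delta,B/\delta]$. This moves $v$ by at most $\delta^2+o_P(1)$.

Partition the nodes according to the values of all the rounded vectors. The number of cells is at most some $m=m(\delta)$. The associated projector $H$ satisfies
$$\|(I-H)\hat F\|\le\delta+B\sqrt d\,\delta^2+o_P(1).$$
Since $A=Fq(A)^{-1}$, it follows that
$$\|(I-H)A\|\lesssim\delta+o_P(1).\tag{17}$$

Call a cell large if it has at least $\delta N/m$ nodes. The other cells contain at most $\delta N$ nodes in total. On each product of two large cells, set $\hat T=\sigma^{-1}(\hat\sigma)$, computing (3) from the unused signals. Elsewhere set $\hat T=1/2$.

Because $\|S-T\|=O_P(\sqrt N)$, all blocks between large cells have density in $[\epsilon/2,1-\epsilon/2]$ with probability $1-o(1)$. This holds even though the partition depends on $S$. Condition on the graph and the partition, and apply Lemma 3. Since $N^4/r^3\to0$, (5) and (17) give
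$$N^{-2}\,\mathbb E\sum_{i,j}|\hat T_{ij}-(HSH)_{ij}|\lesssim\delta+o(1).$$
The entries are bounded, so $\mathbb E\|\hat T-HSH\|/N\lesssim\sqrt\delta+o(1)$. By (17) and (F1), also $\mathbb E\|HSH-T\|/N\lesssim\delta+o(1)$.

All these bounds are uniform in $W$ and $\varphi$. Letting $\delta\to0$ slowly proves consistency. The procedure consists of one eigendecomposition, rounding and block averages, so it runs in polynomial time. ∎
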